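# A short analysis of a full-NT step interior-point method for circular cone optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Kheirfam's complexity theorem for the full Nesterov–Todd step method with the Darvay–Takács direction over a product of $N$ circular cones. The algorithm and its parameters are unchanged. The method starts from a strictly feasible point whose proximity measure is below $1/10$ and whose scaled vector has all eigenvalues above $1/\sqrt2$. It then reaches duality gap $\varepsilon$ in $\mathcal O\big(\sqrt N\log(\mu^0(N+\frac1{25})/\varepsilon)\big)$ iterations, where $N\mu^0$ is the initial gap. The proof writes a proximity measure as a scale-invariant inner product. It needs no eigenvalue, norm or determinant inequality for Jordan products.

**Keywords:** circular cone, Euclidean Jordan algebra, interior-point methods, Nesterov–Todd direction

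## 1. Introduction

The modern theory of interior-point methods (IPMs) began with Karmarkar's algorithm [9] for linear optimization (LO). Nesterov and Todd [13, 14] developed primal-dual methods for self-scaled cones, and Schmieta and Alizadeh [17] treated such methods by means of Euclidean Jordan algebras. Methods that take only full Newton steps were studied for LO by Roos et al. [16].

Darvay [3] obtained new search directions by transforming the centering equation before linearizing it. Darvay and Takács [4] later proposed a different transformation. Their technique was carried over to symmetric cones by Takács and Darvay [18], to circular cone optimization (CCO) by Kheirfam [11], and, for a class of directions, to semidefinite optimization by Guerra [8].

Here we reprove the main result of [11], its Theorem 1. The obstacle is that the Nesterov–Todd (NT) scaling changes after each step, so the new scaled vector has no convenient formula. In [11] this is handled through the Jordan product of the new iterates. Feasibility comes from a continuity argument in the step length and a determinant inequality [10]. Proximity comes from a similarity relation [10], an inequality for the least eigenvalue [7] and an inequality for the Frobenius norm [17].

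Our proof uses none of these. It rests on two observations. First, $\|v-v^{-1}\|_F^2$, where $v$ is the scaled vector, is an inner product that has the same value in every scaling. It can therefore be estimated after the step in the old scaling. Second, in that scaling the new iterates are $e+h+q$ and $e+h-q$, where $h$ is of second order. Both are close to the identity $e$, so feasibility is immediate, and $q$ cancels to first order in the estimate.

The inner-product identity is known. It underlies the gradient proximity measure of Nesterov and Todd [14] and is explicit in Myklebust and Tunçel [12, Corollary 2.9]. Permenter [15] uses the same expression as a divergence in a geodesic method. Badenbroek and Dahl [2, Section 6.2] estimate a related inner product after a corrector step for nonsymmetric cones. Splitting the step into the sum and difference of the scaled directions is standard [3, 4, 11]. Our contribution is to combine these ideas, through Lemmas 1 and 2, into a short analysis of the method of [11].

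Section 2 recalls the problem and the algebraic facts we need. Section 3 describes the algorithm, Section 4 contains the proof, and Section 5 concludes.

We write $(x_0;\bar x)$ for a column vector with first entry $x_0$, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{int}$ for the interior. Logarithms are natural.

## 2. CCO and its Jordan algebra

For $j=1,\dots,N$, fix $\theta_j\in(0,\frac\pi2)$ and let
$$\mathcal Q_j=\{(x_0;\bar x)\in R^{n_j}: x_0\ge\cot(\theta_j)\|\bar x\|\},\qquad \mathcal Q=\mathcal Q_1\times\dots\times\mathcal Q_N\subset R^n .$$
Let $I_\theta$ be block diagonal with blocks $\operatorname{diag}(1,\cot(\theta_j)I_{n_j-1})$. For $A\in R^{m\times n}$ of rank $m$, put $\langle x,s\rangle_\theta=x^TI_\theta^2s$ and $(Ax)_\theta=AI_\theta^2x$. The primal and dual problems are
$$\min\{\langle c,x\rangle_\theta:(Ax)_\theta=b,\ x\in\mathcal Q\},\tag{P}$$
$$\max\{b^Ty:A^Ty+s=c,\ s\in\mathcal Q\}.\tag{D}$$
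The duality gap of a feasible triple $(x,y,s)$ is $\langle x,s\rangle_\theta$. The triple is *strictly feasible* if also $x,s\in\operatorname{int}\mathcal Q$.

On the $j$th block define
$$x\circ s=\big(x_0s_0+\cot^2(\theta_j)\bar x^T\bar s;\ x_0\bar s+s_0\bar x\big).$$
With this product, taken blockwise, $R^n$ is a Euclidean Jordan algebra with cone of squares $\mathcal Q$ [1]. Its identity $e$ has blocks $(1;0)$. Each block of $x$ has a spectral decomposition
$$\lambda_+c_++\lambda_-c_-,\qquad \lambda_\pm=x_0\pm\cot(\theta_j)\|\bar x\|,\qquad c_\pm=\tfrac12\big(1;\pm\tan(\theta_j)\,\bar x/\|\bar x\|\big),$$
where any unit vector replaces $\bar x/\|\bar x\|$ if $\bar x=0$. Thus $x$ has $2N$ eigenvalues $\lambda_i(x)$. For a real function $f$, the element $f(x)$ is obtained by applying $f$ to the eigenvalues. This defines, in particular, $x^{-1}$ and $x^{1/2}$. We put
$$(x\,|\,s)=2\langle x,s\rangle_\theta,\qquad \operatorname{tr}x=(x\,|\,e)=\sum_i\lambda_i(x),\qquad \|x\|_F^2=(x\,|\,x)=\sum_i\lambda_i(x)^2 .$$
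We write $x\succ s$ for $x-s\in\operatorname{int}\mathcal Q$. The quadratic representation is $P(u)z=2u\circ(u\circ z)-u^2\circ z$.

We use only the following standard facts.

**(J1)** An element lies in $\mathcal Q$ (in $\operatorname{int}\mathcal Q$) exactly when its eigenvalues are nonnegative (positive). For $x,s\in\mathcal Q$ we have $\|x\|_F\le\operatorname{tr}x$ and $(x\,|\,s)\ge0$.

**(J2)** For $u\succ0$, the map $T=P(u)$ is self-adjoint for $(\cdot\,|\,\cdot)$ and maps $\operatorname{int}\mathcal Q$ onto itself. Moreover, $T^{-1}=P(u^{-1})$, and $(Tz)^{-1}=T^{-1}z^{-1}$ for $z\succ0$ [5, Chapters II and III].

**(J3)** For $x,s\succ0$ there is a unique $w\succ0$, the NT scaling point, with $P(w^{1/2})^{-1}x=P(w^{1/2})s$ [6, 13].

## 3. Feasible full-NT step IPM

### 3.1. Central path

The central path consists of the strictly feasible triples with $x\circ s=\mu e$ for some $\mu>0$. For any $x,s\succ0$ and $\mu>0$, let $w$ be the scaling point and $T=P(w^{1/2})$. The *scaled vector* $v=v(x,s;\mu)\succ0$ is defined by
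$$x=\sqrt\mu\,Tv,\qquad s=\sqrt\mu\,T^{-1}v.\tag{1}$$
The centering equation is equivalent to $v=e$. Since $T$ is self-adjoint,
$$\mu\|v\|_F^2=2\langle x,s\rangle_\theta.\tag{2}$$

### 3.2. Search directions

The Darvay–Takács technique linearizes $\varphi(v^2)=\varphi(v)$ with $\varphi(t)=t^2$. This leads to the function
$$p(t)=\frac{t-t^3}{2t^2-1}=\frac{t^{-1}-t}{2-t^{-2}},\qquad t>\frac1{\sqrt2}.\tag{3}$$
For $v\succ e/\sqrt2$, the direction of [11] is the solution of
$$(A\Delta x)_\theta=0,\qquad A^T\Delta y+\Delta s=0,\qquad d_x+d_s=p(v),\tag{4}$$
where $\Delta x=\sqrt\mu\,Td_x$ and $\Delta s=\sqrt\mu\,T^{-1}d_s$.

Because $\langle A^Ty,z\rangle_\theta=y^T(Az)_\theta$, the first two equations confine $d_x$ and $d_s$ to subspaces that are orthogonal complements of each other. Hence (4) has a unique solution, and $(d_x\,|\,d_s)=0$. The full-NT step is
$$(x_+,y_+,s_+)=(x+\Delta x,\ y+\Delta y,\ s+\Delta s).$$
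It preserves the linear constraints.

### 3.3. The primal-dual algorithm

As in [11], proximity to the central path is measured by
$$\delta(x,s;\mu)=\delta(v)=\tfrac12\|p(v)\|_F .$$
Figure 1 states the algorithm with the starting conditions on which the analysis in [11] rests. Remark 1 covers the version in which $\mu$ is reduced before the step.

> **Input:** $\varepsilon>0$; $\gamma=\frac1{12\sqrt{2N}}$; a strictly feasible $(x^0,y^0,s^0)$ and $\mu^0=\langle x^0,s^0\rangle_\theta/N$ such that $v(x^0,s^0;\mu^0)\succ e/\sqrt2$ and $\delta(x^0,s^0;\mu^0)<\frac1{10}$.
>
> Set $(x,y,s,\mu):=(x^0,y^0,s^0,\mu^0)$.
>
> **While** $\langle x,s\rangle_\theta>\varepsilon$:
>
> 1. solve (4) and set $(x,y,s):=(x_+,y_+,s_+)$;
> 2. set $\mu:=(1-\gamma)\mu$.

Figure 1: *The full-NT step algorithm*

## 4. Analysis of the algorithm

The first lemma bounds the scaled vector of a pair without using its scaling point.

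**Lemma 1.** *Let $u,\xi,\eta\succ0$, $\mu>0$ and $T=P(u)$. Put $x=\sqrt\mu\,T\xi$ and $s=\sqrt\mu\,T^{-1}\eta$. Then $v=v(x,s;\mu)$ satisfies*
$$\|v-v^{-1}\|_F\le\tfrac12\big\|(\xi-\xi^{-1})+(\eta-\eta^{-1})\big\|_F .$$

*Proof.* By (J2), we have $x-\mu s^{-1}=\sqrt\mu\,T(\xi-\eta^{-1})$ and $s-\mu x^{-1}=\sqrt\mu\,T^{-1}(\eta-\xi^{-1})$. Since $T$ is self-adjoint,
$$\mu^{-1}(x-\mu s^{-1}\,|\,s-\mu x^{-1})=(\xi-\eta^{-1}\,|\,\eta-\xi^{-1}).$$
The left side depends only on $x$, $s$ and $\mu$. The same computation applied to the representation (1) shows that it equals $\|v-v^{-1}\|_F^2$. Now bound the right side using $(z\,|\,z')\le\frac14\|z+z'\|_F^2$. $\square$

The next lemma says that half of $p(t)$ moves $t$ to $1$, up to a second-order error.

**Lemma 2.** *For $t>1/\sqrt2$, the function $h(t)=t+\frac12p(t)-1$ satisfies $0\le h(t)\le p(t)^2$.*

*Proof.* Expanding gives
$$h(t)=\frac{(t-1)^2(3t+2)}{2(2t^2-1)},\qquad p(t)^2-h(t)=\frac{(t-1)^2\,\big[\,2t(t+1)(t-1)^2+t+2\,\big]}{2(2t^2-1)^2}.$$
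Both expressions are nonnegative. $\square$

These two lemmas give feasibility, the duality gap and quadratic convergence together.

**Lemma 3.** *Let $(x,y,s)$ be strictly feasible and $\mu>0$, with $v\succ e/\sqrt2$ and $\delta:=\delta(v)\le\frac18$. Then the full-NT step is strictly feasible. With $v_+=v(x_+,s_+;\mu)$, we have*
$$\langle x_+,s_+\rangle_\theta\le\mu(N+4\delta^2),\qquad v_+\succ e/\sqrt2,\qquad \delta(v_+)\le5\delta^2 .$$

*Proof.* Put $h=h(v)$, $q=\frac12(d_x-d_s)$, $z_1=h+q$ and $z_2=h-q$. By (1) and (4),
$$x_+=\sqrt\mu\,T(e+z_1),\qquad s_+=\sqrt\mu\,T^{-1}(e+z_2).\tag{5}$$
The orthogonality of $d_x$ and $d_s$ gives $\|q\|_F=\delta$. Lemma 2 gives $h\in\mathcal Q$ and $\|h\|_F\le\operatorname{tr}h\le4\delta^2$. Hence
$$\|z_i\|_F\le\delta+4\delta^2\le\tfrac32\delta\le\tfrac3{16}\qquad(i=1,2).$$
So the eigenvalues of $e+z_i$ are at least $\frac{13}{16}$, and $x_+,s_+\succ0$ by (J2).

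By (5) and $\|h\|_F\le4\delta^2\le\delta$,
$$\frac2\mu\langle x_+,s_+\rangle_\theta=\|e+h\|_F^2-\|q\|_F^2=2N+2\operatorname{tr}h+\|h\|_F^2-\delta^2\le2N+8\delta^2 ,$$
which is the bound on the gap.

Next, $(1+t)-(1+t)^{-1}=2t-r(t)$ with $r(t)=t^2/(1+t)$. The element $g=\frac12\big(r(z_1)+r(z_2)\big)$ lies in $\mathcal Q$, and
$$\|g\|_F\le\operatorname{tr}g\le\tfrac{16}{13}\big(\tfrac32\delta\big)^2\le2.8\,\delta^2 .$$
Apply Lemma 1 to (5). Since $z_1+z_2=2h$ and $(h\,|\,g)\ge0$,
$$\|v_+-v_+^{-1}\|_F\le\|2h-g\|_F\le\sqrt{4\|h\|_F^2+\|g\|_F^2}\le\sqrt{8^2+2.8^2}\;\delta^2\le8.5\,\delta^2 .$$
Every eigenvalue $t$ of $v_+$ therefore satisfies $t^{-1}-t\le\frac{8.5}{64}<1.07-\frac1{1.07}$. It follows that $t^{-1}<1.07$, and so $2-t^{-2}>0.85$. In particular $v_+\succ e/\sqrt2$, and (3) yields
$$2\delta(v_+)\le\frac{\|v_+-v_+^{-1}\|_F}{0.85}\le10\,\delta^2 .\qquad\square$$

Replacing $\mu$ by $(1-\gamma)\mu$ divides the scaled vector by $\sqrt{1-\gamma}$. The effect on $\delta$ is a scalar computation.

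**Lemma 4.** *Let $v\succ e/\sqrt2$, $0<\gamma\le\frac12$ and $\rho=\sqrt{1-\gamma}$. Then $v/\rho\succ e/\sqrt2$ and*
$$\delta(v/\rho)\le\frac{\|(1-2\gamma)p(v)-\gamma v\|_F}{2\rho}\le\delta(v)+\frac{\gamma\|v\|_F}{2\rho}.$$

*Proof.* The first claim holds because $\rho<1$. For $t>1/\sqrt2$,
$$\rho\,p(t/\rho)=\frac{t(1-\gamma-t^2)}{2t^2-1+\gamma}=\frac{2t^2-1}{2t^2-1+\gamma}\,\big((1-2\gamma)p(t)-\gamma t\big).$$
The last fraction lies in $(0,1)$, which gives the first inequality. The second follows from the triangle inequality and $0\le1-2\gamma\le\rho$. $\square$

**Corollary 1.** *Let $\gamma=\frac1{12\sqrt{2N}}$. Under the assumptions of Lemma 3, the vector $v'=v(x_+,s_+;(1-\gamma)\mu)$ satisfies $v'\succ e/\sqrt2$ and*
$$\delta(v')\le5\delta^2+0.045 .$$
*In particular $\delta(v')<\frac18$, and $\delta(v')<\frac1{10}$ whenever $\delta<\frac1{10}$.*

*Proof.* By (2) and Lemma 3, $\|v_+\|_F^2\le2N+8\delta^2\le\frac{17}{16}\cdot2N$. Since $\gamma<\frac1{16}$, Lemma 4 applied to $v_+$ gives $v'\succ e/\sqrt2$ and
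$$\delta(v')\le5\delta^2+\tfrac1{24}\sqrt{\tfrac{17}{15}}\le5\delta^2+0.045 .\qquad\square$$

The complexity theorem of [11] now follows.

**Theorem 1.** *Let $\gamma=\frac1{12\sqrt{2N}}$. Let $(x^0,y^0,s^0)$ be strictly feasible, with $\mu^0=\langle x^0,s^0\rangle_\theta/N$, $v(x^0,s^0;\mu^0)\succ e/\sqrt2$ and $\delta(x^0,s^0;\mu^0)<\frac1{10}$. Let $0<\varepsilon<\langle x^0,s^0\rangle_\theta$ (for larger $\varepsilon$ no iteration is made). Then the algorithm is well defined and stops after at most*
$$1+\left\lceil12\sqrt{2N}\,\log\frac{\mu^0(N+\frac1{25})}{\varepsilon}\right\rceil\tag{6}$$
*iterations, that is, after $\mathcal O\Big(\sqrt N\log\frac{\mu^0(N+\frac1{25})}{\varepsilon}\Big)$ iterations. Its output is strictly feasible and satisfies $\langle x,s\rangle_\theta\le\varepsilon$.*

*Proof.* By Lemma 3, Corollary 1 and induction, every iterate is strictly feasible, and every iteration starts with $v\succ e/\sqrt2$ and $\delta<\frac1{10}$. The $k$th step uses $\mu=(1-\gamma)^{k-1}\mu^0$. Lemma 3 therefore gives
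$$\langle x^k,s^k\rangle_\theta\le(1-\gamma)^{k-1}\mu^0\big(N+\tfrac1{25}\big).\tag{7}$$
Since $1-\gamma\le\exp(-\gamma)$, the right side is at most $\varepsilon$ once $k$ reaches the number (6). $\square$

**Remark 1.** Theorem 1 also holds if lines 1 and 2 of Figure 1 are interchanged. At the starting point $\|v\|_F^2=2N$ by (2). Summing over the eigenvalues $t_i$ of $v$, we get
$$(p(v)\,|\,v)=\sum_i\big(t_ip(t_i)+t_i^2-1\big)=\sum_i\frac{(t_i^2-1)^2}{2t_i^2-1}\ge0 .$$
The first inequality of Lemma 4 then gives
$$4\delta(v/\rho)^2\le4\delta(v)^2+\frac{2N\gamma^2}{1-\gamma}<\frac1{25}+\frac1{135}<\frac1{16}.$$
So the first step starts with $v\succ e/\sqrt2$ and $\delta<\frac18$, and by Corollary 1 so does every later step. By Lemma 3, the gap after $k$ steps is at most $(1-\gamma)^k\mu^0(N+\frac1{16})$. Since $\gamma N>\frac1{17}$, we have $(1-\gamma)(N+\frac1{16})\le N+\frac1{25}$. Hence (7) holds again.

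## 5. Conclusion

We have proved the iteration bound of [11] for the same direction, update parameter and starting neighborhood. The change of NT scaling is handled entirely by the inner-product argument of Lemma 1, and the rest consists of norm estimates and computations in one real variable. Since only the spectral calculus and (J1)–(J3) are used, Lemmas 1–4 hold for every symmetric cone, with its rank in place of $2N$ and the trace inner product in place of $2\langle\cdot,\cdot\rangle_\theta$. Lemma 1 does not involve the search direction, so it may also shorten the analysis of other full-NT step methods.
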